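# SIMULATED ANNEALING TYPE QUANTUM MARKOV CHAINS: ORDER BALANCE AND EXACT COOLING CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Connors and Kumar proved that weakly reversible simulated annealing hits a global minimum almost surely, from every starting point, exactly when $\sum_t\epsilon(t)^{d^*}=\infty$, where $d^*$ is the depth of the problem. We extend this theorem to quantum Markov chains on a finite dimensional Hilbert space. The Kraus operators are fixed, and their weights lie within constant factors of powers of a parameter $\epsilon(t)$ which tends to zero and is nonincreasing up to a constant factor. We show that the orders of recurrence of such a chain balance across every orthogonal splitting of the space.

A finite algorithm then assigns two depths to every target subspace. They give necessary and sufficient cooling conditions, over all initial states, for hitting the target almost surely and for converging to it in probability. No reversibility is needed for this. Under a noncommutative form of weak reversibility, the two depths of the ground space coincide and are given by a barrier formula. The theorem of Connors and Kumar is the diagonal case.

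**Keywords:** Simulated Annealing, Quantum Markov Chains, Orders of Recurrence.

## 1 INTRODUCTION

The chains studied in this paper evolve a density matrix according to

$$\rho(t+1)=\sum_a w_a(t)K_a\rho(t)K_a^*,\qquad w_a(t)\asymp\epsilon(t)^{V_a}.$$

The $K_a$ are finitely many fixed matrices, and the cooling schedule $\epsilon(t)$ tends to zero and is nonincreasing up to a constant factor. When the $K_a$ are the matrix units $|j\rangle\langle i|$, this is an ordinary Markov chain with transition probabilities of order $\epsilon(t)^{V_{ij}}$.

Connors and Kumar [1, 2] analyzed that case through balance equations for orders of recurrence. Their analysis leads to the following theorem [1, Theorem 6]. Suppose that $V_{ij}=\max(0,W_j-W_i)$ for a cost $W$, and that weak reversibility holds. Then a global minimum is hit almost surely from every initial state if and only if $\sum_t\epsilon(t)^{d^*}=\infty$. In that event, the Cesàro averages of the probability of being at a global minimum have upper limit one.

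We remove the restriction to matrix units. For arbitrary $K_a$ and any subspace $M$, we construct numbers $d_{\rm hit}(M)\le d_{\rm conv}(M)$ in $[0,\infty]$, depending only on $M$, the $K_a$ and the $V_a$, such that

(i) repeated measurement finds the system in $M$ almost surely, from every initial state, if and only if $\sum_t\epsilon(t)^{d_{\rm hit}(M)}=\infty$, and

(ii) the probability of $M$ tends to one, from every initial state, if and only if $\sum_t\epsilon(t)^{d_{\rm conv}(M)}=\infty$.

If $0<d_{\rm hit}(M)<\infty$, we also bound the worst case probability of missing $M$ up to time $T$, from above and below, by exponentials in the partial sums of the first series. Under weak reversibility with respect to a Hamiltonian, both depths of the ground space equal an explicit depth $d^*$ (Theorem 6).

A natural source of such chains is a system that interacts repeatedly, through a fixed unitary, with finite thermal baths of decreasing temperature. Another is a Metropolis rule for a Hamiltonian with degenerate levels. In these models the graph of nonzero matrix entries does not determine the critical cooling rate, because interference can close an exit that the graph shows as open (Example 6).

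Two steps of the classical argument are unavailable. First, the balance equations were proved by noting that a sample path enters and leaves a set alternately. Here, observing whether the system lies in a subspace changes its evolution, so we use an operator inequality instead (Lemma 2). Second, there is no distinguished basis of states to merge into coalitions. We construct a commuting family of projections and prove that the recurrence orders are compatible with it (Theorem 2).

### Background

Hajek [3] found the exact condition for convergence in probability under weak reversibility. Tsitsiklis [4] dispensed with reversibility and required only the orders of magnitude of the transition probabilities. Catoni [5] and Trouvé [6] obtained exit time estimates and convergence rates. Recurrence orders were developed further by Desai, Kumar and Kumar [7], and by Niemiro and Pokarowski [8], who identified the recurrent classes and the tail events. All of this work concerns classical chains, and we claim no novelty for the diagonal case of our theorems.

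For a single time-homogeneous quantum channel, invariant subspaces and absorption are well understood [9, 10, 11]. Trapping by interference is described in [12]. Repeated interaction systems are surveyed in [13], and an adiabatic theorem for them is proved in [14] under a spectral gap hypothesis. In our setting the gap may close as $\epsilon\to0$. The convergence conditions of [15, 16] concern a different procedure, annealing by a transverse field. We know of no earlier necessary and sufficient cooling condition for the noncommutative chains considered here.

## 2 ORDERS OF RECURRENCE AND THEIR BALANCE ACROSS SUBSPACES

Let $X$ be a complex Hilbert space of finite dimension $n$. A *state* is a positive semidefinite operator of trace one. A *channel* is a map $\rho\mapsto\sum_L L\rho L^*$ whose *Kraus operators* $L$ satisfy $\sum_L L^*L=I$. We write $P_A$ for the orthogonal projection on a subspace $A$. For Hermitian $U$, we write $\{U\ge v\}$ for the spectral subspace and $P\{U\ge v\}$ for its projection, and similarly for other conditions on the eigenvalue.

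Fix nonzero operators $K_1,\dots,K_m$ and exponents $V_1,\dots,V_m\in[0,\infty)$. The chain is

$$\rho(t+1)=\Phi_t(\rho(t)):=\sum_a w_a(t)K_a\rho(t)K_a^*,\qquad \sum_a w_a(t)K_a^*K_a=I. \tag{1}$$

Throughout the paper we assume that, for some $\kappa<\infty$,

$$\kappa^{-1}\epsilon(t)^{V_a}\le w_a(t)\le\kappa\,\epsilon(t)^{V_a}, \tag{2}$$

$$0<\epsilon(t)<1,\qquad \epsilon(t)\to0,\qquad \epsilon(t)\le\kappa\,\epsilon(s)\ \text{ for } t\ge s. \tag{3}$$

These conditions force some $V_a$ to be zero. Replacing $\epsilon(t)$ by $\sup_{r\ge t}\epsilon(r)$ changes it by a bounded factor, so in all proofs we take $\epsilon$ nonincreasing. Put

$$\pi_A(t):=\operatorname{tr}P_A\rho(t),\qquad \pi_x(t):=\langle x,\rho(t)x\rangle,\qquad S_h(s,T):=\sum_{t=s}^{T-1}\epsilon(t)^h,$$

and $S_h:=S_h(0,\infty)$, with the convention $\epsilon^\infty=0$. The letters $C$ and $\gamma$ denote positive constants. They may depend on the chain and on the subspaces and exponents under discussion, but not on times or initial states.

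**Example 1** The chains of [1] have $p_{ij}(t)=c_{ij}\epsilon(t)^{V_{ij}}$ for $i\ne j$, where $\sum_jc_{ij}=1$, and their schedules satisfy (3). Each $p_{ii}(t)$ is either identically zero or bounded away from zero. The operators $|j\rangle\langle i|$ with weights $p_{ij}(t)$, omitting those of weight zero, therefore satisfy (1) and (2). The diagonal of $\rho(t)$ is the distribution of the classical chain. ■

**Example 2** Let a bath have an orthonormal basis $|1\rangle,\dots,|r\rangle$ with energies $0=e_1\le\dots\le e_r$. At each step a fresh bath is prepared in its Gibbs state, coupled to $X$ by a fixed unitary $\mathcal U$, and discarded. This gives (1) with operators $\langle j'|\mathcal U|j\rangle$ on $X$, weights $\epsilon(t)^{e_j}/\sum_i\epsilon(t)^{e_i}$, and exponents $e_j$. ■

**Definition 1** *For $\ell\ge0$ let*

$$N_\ell:=\Big\{x\in X:\ \sum_{t=0}^\infty\epsilon(t)^\ell\pi_x(t)<\infty\Big\}. \tag{4}$$

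*The order of recurrence of $x$ is $\beta(x):=\sup\{\ell\ge0:x\notin N_\ell\}$, where $\sup\emptyset=-\infty$.*

Since $\pi_{x+y}\le2\pi_x+2\pi_y$, each $N_\ell$ is a subspace, and these subspaces increase with $\ell$. For a subspace $A$ define

$$O_a(A):=P_AK_a^*P_{A^\perp}K_aP_A,\qquad \partial_aA:=\operatorname{range}O_a(A),$$

and let $f_A(t):=\sum_aw_a(t)\operatorname{tr}O_a(A)\rho(t)$ be the *flow out of* $A$.

**Definition 2** *An increasing family of subspaces $\{N_\ell\}_{\ell\ge0}$ is balanced if, for every subspace $A$ and every $c\ge0$,*

$$\partial_aA\subseteq N_{c+V_a}\ \text{for all }a\quad\Longleftrightarrow\quad \partial_a(A^\perp)\subseteq N_{c+V_a}\ \text{for all }a. \tag{5}$$

For the family (4) and a coordinate subspace in Example 1, condition (5) is the order balance equation of [1, 2].

Let $\mathcal W:=\{w\in[0,\infty)^m:\sum_aw_aK_a^*K_a=I\}$. Taking traces shows that this polyhedron is bounded. It is therefore the convex hull of finitely many vertices, a fact on which the next two lemmas rest.

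**Lemma 1** *For every $a$ there is a channel $\Theta_a$ whose Kraus operators are positive multiples of $K_a$ and of some of the $K_{a'}$ with $V_{a'}\le V_a$.*

**Proof:** Write $w(t)$ as a convex combination of the vertices. If a vertex has a positive coordinate $a'$ with $V_{a'}>V_a$, then by (2) its coefficient is $O(\epsilon(t)^{V_{a'}})=o(w_a(t))$. Hence some vertex without such a coordinate has positive coordinate $a$. That vertex defines $\Theta_a$. ■

**Lemma 2** *For every subspace $A$ there is a constant $C$ such that*

$$\pi_A(t+1)-\pi_A(t)\ge\tfrac12f_{A^\perp}(t)-Cf_A(t). \tag{6}$$

**Proof:** Fix $w\in\mathcal W$ and put $Z:=\sum_aw_aK_a^*P_AK_a$, so that $0\le Z\le I$. Let

$$O:=P_A(I-Z)P_A=\sum_aw_aO_a(A),\qquad J:=P_{A^\perp}ZP_{A^\perp}=\sum_aw_aO_a(A^\perp).$$

For $x\in A$ and $y\in A^\perp$,

$$\langle x+y,(Z-P_A)(x+y)\rangle=\langle y,Jy\rangle-\langle x,Ox\rangle+2\operatorname{Re}\langle x,Zy\rangle .$$

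If $Jy=0$, then $Zy=0$, because $Z\ge0$. If $Ox=0$, then $Zx=x$, because $Z\le I$. In either case $\langle x,Zy\rangle=0$. Since the dimension is finite, there is a number $\lambda$, depending on $w$ and $A$, with

$$|\langle x,Zy\rangle|\le\lambda\langle x,Ox\rangle^{1/2}\langle y,Jy\rangle^{1/2}.$$

It follows that

$$Z-P_A\ge\tfrac12J-CO \tag{7}$$

with $C=1+2\lambda^2$. Choose one $C$ that serves for all the vertices of $\mathcal W$. Both sides of (7) are affine in $w$, so (7) then holds throughout $\mathcal W$. Set $w=w(t)$ and take the trace against $\rho(t)$. ■

We shall need two variants of (4) as well, and we treat all three together.

**Theorem 1 (Order Balance Across Subspaces)** *Each of the following families is balanced.*

1. *The family (4), for any initial state.*

2. *For any initial state and any $h\ge0$ with $S_h=\infty$, the family*
$$N_\ell=\Big\{x:\ \sum_{t<T}\epsilon(t)^\ell\pi_x(t)=o\big(S_h(0,T)\big)\text{ as }T\to\infty\Big\}.$$

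3. *For any $h,b\ge0$, the family in which $x\in N_\ell$ means that, for some finite $C(x)$,*
$$\sum_{t=s}^{T-1}\epsilon(t)^{\ell+b}\pi_x(t)\le C(x)\big[\epsilon(s)^b+S_{h+b}(s,T)\big]$$
*for all $s<T$ and all starting states $\rho(s)$.*

**Proof:** All three are increasing families of subspaces, for the same reason as (4). Multiply (6) by $\epsilon(t)^c$ and sum by parts. Since $\epsilon$ is nonincreasing and $0\le\pi_A\le1$, we obtain

$$\sum_{t=s}^{T-1}\epsilon(t)^cf_{A^\perp}(t)\le2\epsilon(s)^c+2C\sum_{t=s}^{T-1}\epsilon(t)^cf_A(t). \tag{8}$$

A positive semidefinite operator $O$ is a finite sum of operators $|x\rangle\langle x|$ with $x$ in its range, and it dominates a positive multiple of every such operator. Hence its range lies in $N_\ell$ exactly when the condition defining $N_\ell$ holds with $\operatorname{tr}O\rho(t)$ in place of $\pi_x(t)$.

By (2), the left side of (5) therefore says that the defining condition holds with $\epsilon(t)^cf_A(t)$ in place of $\epsilon(t)^\ell\pi_x(t)$. Inequality (8) transfers this property to $f_{A^\perp}$; for the third family, use (8) with exponent $c+b$. Exchanging $A$ and $A^\perp$ gives the converse. ■

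The next example shows why the Kraus operators are held fixed.

**Example 3** Let $X=\mathbb C^2$, $\varphi(t)=(t+2)^{-1/2}$ and $\epsilon(t)=(\varphi(t)+\varphi(t+1))/2$. At time $t$ apply the reflection in the real line at angle $\epsilon(t)$. The unit vector at angle $\varphi(t)$ is a trajectory. The flows out of and into the first coordinate axis are

$$\sin^2(2\epsilon(t))\cos^2\varphi(t)\asymp t^{-1}\qquad\text{and}\qquad\sin^2(2\epsilon(t))\sin^2\varphi(t)\asymp t^{-2}.$$

Only the second is summable. So order balance can fail for a general sequence of quantum channels, although it holds for every sequence of stochastic matrices. ■

## 3 AN ALGORITHM FOR THE BALANCE EQUATIONS

A subspace is *invariant* for a channel if every Kraus operator maps it into itself. By a minimal subspace we always mean a minimal nonzero one. The following facts are known [9, 10], and we include a short proof.

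**Lemma 3** *Let $R$ be the sum of the minimal invariant subspaces of a channel $\Lambda$, and let $A$ be invariant. Then $P_A$ commutes with $P_R$, the subspace $R\cap A^\perp$ is invariant, and $R\cap A$ is the sum of the minimal invariant subspaces contained in $A$.*

**Proof:** The support of a fixed state is invariant. Averages of fixed states are fixed, so some fixed state $\sigma$ has a support $\tilde R$ that contains the supports of all the others.

Put $P=P_A$ and $Q=I-P$. Every Kraus operator $L$ satisfies $QLP=0$, and so

$$\sum_LL^*QL=Q-\sum_LQL^*PLQ .$$

Taking the trace against $\sigma$ gives $PLQ\sigma^{1/2}=0$. Consequently $LQ\sigma^{1/2}=QL\sigma^{1/2}$, and $\Lambda(Q\sigma Q)=Q\sigma Q$. The support $Q\tilde R$ of this operator is thus invariant and contained in $\tilde R$. Hence $Q$ commutes with $P_{\tilde R}$, and $\tilde R\cap A^\perp=Q\tilde R$ is invariant.

Applying this repeatedly, every invariant subspace of $\tilde R$ is a sum of minimal ones. Conversely, Cesàro averaging shows that a minimal invariant subspace is the support of a fixed state, so it lies in $\tilde R$. Therefore $\tilde R=R$, and all the assertions follow. ■

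**Definition 3** *Let $U$ be Hermitian. A subspace $A$ is $U$-closed if $K_a(A\cap\{U\ge V_a\})\subseteq A$ for every $a$.*

The algorithm raises $U$ on the minimal closed subspaces until it reaches another exponent $V_a$. Its classical antecedents are the dual form of the optimum branching algorithm [18], the cycles of Freidlin and Wentzell [19], and the coalitions of [1].

**Algorithm to construct the closed subspaces**

**Initial Step:** Set $h_0=0$ and $U_0=0$.

**Step $k\ge0$:** Let $\mathcal L_k$ be the set of $U_k$-closed subspaces, let $R_k$ be the sum of its minimal members, and let $G_k:=R_0\cap\dots\cap R_k$. Let $\delta_k$ be the least positive number of the form $V_a-v$, where $v$ is an eigenvalue of $U_k$ on $R_k$. Set

$$h_{k+1}=h_k+\delta_k,\qquad U_{k+1}=U_k+\delta_kP_{R_k}.$$

**Last Step:** If there is no such positive number, set $\delta_k=h_{k+1}=\infty$ and stop. ■

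We call this the *standard run*. We also allow runs in which, finitely many times, a smaller positive $\delta_k$ is used, and all results below apply to them. By convention $\mathcal L_{-1}$ consists of all subspaces and $G_{-1}=X$. The next lemma shows in particular that $U_k$ preserves $R_k$, so that each step is well defined.

**Lemma 4**

1. *$\mathcal L_k\subseteq\mathcal L_{k-1}$, and $\mathcal L_k$ is the set of invariant subspaces of a channel $\Lambda_k$. Thus $\mathcal L_k$ is closed under sums and intersections, and Lemma 3 applies to it with $R=R_k$.*

2. *If $A\in\mathcal L_k$, then $P_A$ commutes with $P_{R_0},\dots,P_{R_k}$. In particular these projections commute with each other, $0\le U_k\le h_kI$, and $\{U_k=h_k\}=G_{k-1}$.*

3. *Every nonzero $A\in\mathcal L_k$ contains a nonzero vector of $G_k$.*

4. *If $A\in\mathcal L_k$ and $\delta_k<\infty$, then $P_A$ commutes with $K_aP\{U_{k+1}>V_a\}$ for every $a$.*

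**Proof:** We use induction on $k$, with $\Lambda_{-1}$ the identity channel. Put $F_a:=P\{U_k\ge V_a\}$.

1. For $k\ge1$, the operator $U_k-U_{k-1}$ is positive semidefinite and commutes with $U_{k-1}$. Hence $\{U_k\ge V_a\}\supseteq\{U_{k-1}\ge V_a\}$, which gives the inclusion. Let $\Lambda_k$ be the average of $\Lambda_{k-1}$ and the $m$ channels
$$\rho\mapsto\Theta_a(F_a\rho F_a)+(I-F_a)\rho(I-F_a).$$
Its invariant subspaces lie in $\mathcal L_{k-1}$. If $A\in\mathcal L_{k-1}$, then $P_A$ commutes with every $F_a$. So $A$ is invariant for $\Lambda_k$ exactly when $K_{a'}(A\cap\{U_k\ge V_a\})\subseteq A$ whenever $K_{a'}$ occurs in $\Theta_a$. By Lemma 1, this says that $A$ is $U_k$-closed.

2. Apply Lemma 3 to $\Lambda_0,\dots,\Lambda_k$, and note that $R_k\in\mathcal L_k$ and $U_k=\sum_{j<k}\delta_jP_{R_j}$.

3. The subspace $A$ contains a minimal member of $\mathcal L_k$. This member lies in $R_k$ and belongs to $\mathcal L_{k-1}$, so it contains a nonzero vector of $G_{k-1}$.

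4. By the choice of $\delta_k$,
$$K_aP\{U_{k+1}>V_a\}=K_aF_aP_{R_k}+K_aP\{U_k>V_a\}(I-P_{R_k}).$$
Both $R_k\cap A$ and $R_k\cap A^\perp$ belong to $\mathcal L_k$, so the first term preserves $A$ and $A^\perp$. The second term vanishes if $k=0$. Otherwise it commutes with $P_A$ by part 2 and the induction hypothesis. ■

Each finite step of the standard run increases $\sum_a\dim\{U_k\ge V_a\}$, so there are at most $mn$ such steps. By the proof of Lemma 3, $R_k$ can be found from the fixed points of the linear map $\Lambda_k$.

A shortened step leaves every $\{U_k\ge V_a\}$ unchanged, and hence also $\mathcal L_k$ and $R_k$. It merely subdivides a standard step. We may therefore define, independently of the run,

$$\mathcal L(h):=\mathcal L_k,\qquad G(h):=G_k\qquad\text{for }h_k\le h<h_{k+1},$$

and we may include any finite set of nonnegative levels among the $h_k$.

At the last step, $R_k\subseteq\{U_k\ge V_a\}$ for every $a$. A member of $\mathcal L_k$ contained in $R_k$ is then invariant under all the $K_a$.

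The next theorem connects the algorithm with the balance equations. For a classical chain it says, roughly, that the states on which $\beta-U_k\ge c$ form a closed set.

**Theorem 2 (The Noncommutative Potential Theorem)** *Let $\{N_\ell\}$ be balanced. For $c\ge0$ put*

$$B_{k,c}:=\bigoplus_v\big(\{U_k=v\}\cap N_{c+v}\big),$$

*where $v$ runs over the eigenvalues of $U_k$. Then, at every step $k$,*

1. *$N_\ell\cap\{U_k\le\ell\}$ is invariant under $U_k$ for every $\ell\ge0$, and*

2. *$B_{k,c}^\perp\in\mathcal L_k$ for every $c\ge0$.*

**Proof:** We use induction on $k$. Write $B=B_{k,c}$ and $A=B^\perp$. Both subspaces are invariant under $U_k$. We first prove assertion 1, together with the statement

$$P_A\text{ commutes with }K_aP\{U_k>V_a\}\text{ for every }a. \tag{9}$$

Both are trivial for $k=0$.

Let $k\ge1$, $P=P_{R_{k-1}}$ and $\delta=\delta_{k-1}$. Suppose that $x\in N_\ell\cap\{U_{k-1}\le\ell\}$. By the induction hypothesis, for each eigenvalue $v\le\ell$, the component of $x$ in $\{U_{k-1}=v\}$ lies in

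$$\{U_{k-1}=v\}\cap N_\ell=\{U_{k-1}=v\}\cap B_{k-1,\ell-v}.$$

This subspace is invariant under $P$, by the induction hypothesis and Lemma 4(2). So all the joint spectral components of $x$ for the commuting pair $(U_{k-1},P)$ lie in $N_\ell$. Since $\{U_k\le\ell\}\subseteq\{U_{k-1}\le\ell\}$, assertion 1 follows.

Apply the same observation, with $\ell=c+v$, to the decomposition

$$\{U_k=v\}=\big(\{U_{k-1}=v-\delta\}\cap R_{k-1}\big)\oplus\big(\{U_{k-1}=v\}\cap R_{k-1}^\perp\big).$$

It gives

$$B=\big(B_{k-1,c+\delta}\cap R_{k-1}\big)\oplus\big(B_{k-1,c}\cap R_{k-1}^\perp\big).$$

Thus $P_A$ is a polynomial in the projections on $B_{k-1,c+\delta}^\perp$, $B_{k-1,c}^\perp$ and $R_{k-1}$. These three subspaces belong to $\mathcal L_{k-1}$, so Lemma 4(4) yields (9).

We turn to assertion 2. By (9), both $O_a(A)$ and $O_a(B)$ vanish on $\{U_k>V_a\}$. Therefore

$$\partial_aA\subseteq A\cap\{U_k\le V_a\},\qquad \partial_aB\subseteq B\cap\{U_k\le V_a\}\subseteq N_{c+V_a}.$$

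The balance condition (5) now gives $\partial_aA\subseteq N_{c+V_a}$ for every $a$.

Take $z\in\partial_aA$, and let $z'$ be its component in $\{U_k=V_a\}$. Assertion 1, with $\ell=c+V_a$, gives $z'\in N_{c+V_a}$, so $z'\in B$. Also $z'\in A$, so $z'=0$. Hence $\partial_aA\subseteq\{U_k<V_a\}$.

Every $x\in A\cap\{U_k\ge V_a\}$ therefore satisfies $O_a(A)x=0$, which means that $K_ax\in A$. ■

## 4 EXACT COOLING CONDITIONS FOR AN ARBITRARY TARGET

Theorem 2 is purely algebraic. Applied to the third family of Theorem 1, it produces estimates that are uniform over time intervals and starting states.

**Lemma 5** *For every step $k$ and every $b\ge0$,*

$$\sum_{t=s}^{T-1}\epsilon(t)^b\operatorname{tr}\big(\epsilon(t)^{U_k}\rho(t)\big)\le C\big[\epsilon(s)^b+S_{h_k+b}(s,T)\big]$$

*for all $s<T$ and all starting states $\rho(s)$.*

**Proof:** Use the third family of Theorem 1 with $h=h_k$. Then $N_{h_k}=X$, so $G_k\subseteq\{U_k=h_k\}\subseteq B_{k,0}$. Theorem 2 and Lemma 4(3) force $B_{k,0}^\perp=0$. Thus every eigenvector of $U_k$ with eigenvalue $v$ lies in $N_v$. Sum over an orthonormal eigenbasis. ■

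**Lemma 6** *Suppose that $\delta_k<\infty$, and let $\eta:=\min_{j\le k}\delta_j$. The following hold for all $s<T$ and all starting states $\rho(s)$.*

1. *If $A\in\mathcal L_k$ and $A\subseteq R_k$, then*
$$\pi_A(T)\ge\pi_A(s)-C\big[\epsilon(s)^\eta+S_{h_{k+1}}(s,T)\big].$$

2. *For some $t\in[s,T)$,*
$$1-\pi_{G_k}(t)\le C\big[\epsilon(s)^\eta+S_{h_k}(s,T)^{-1}\big].$$

3. *At the final time,*
$$1-\pi_{R_k}(T)\le C\big[\epsilon(s)^\eta+S_{h_k}(s,T)^{-1}+S_{h_{k+1}}(s,T)\big].$$

**Proof:**

1. The subspace $A$ is $U_k$-closed and invariant under $U_k$, so $O_a(A)$ is supported in $A\cap\{U_k<V_a\}$. Since $A\subseteq R_k$, this subspace lies in $\{U_k\le V_a-\delta_k\}$. Hence
$$f_A(t)\le C\epsilon(t)^{\delta_k}\operatorname{tr}\big(\epsilon(t)^{U_k}\rho(t)\big).$$
Sum (6) and apply Lemma 5 with $b=\delta_k$.

2. The space $G_k^\perp$ is the orthogonal sum of the spaces $D_j:=G_{j-1}\cap R_j^\perp$ for $0\le j\le k$, and $U_{j+1}=h_j$ on $D_j$. Lemma 5 at step $j+1$, with $b=h_k-h_j$, gives
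$$\sum_{t=s}^{T-1}\epsilon(t)^{h_k}\pi_{D_j}(t)\le C\big[1+S_{h_k+\delta_j}(s,T)\big]\le C\big[1+\epsilon(s)^\eta S_{h_k}(s,T)\big].$$
Sum over $j$ and divide by $S_{h_k}(s,T)$. This bounds a weighted average of $1-\pi_{G_k}(t)$, and hence its minimum.

3. Apply part 1 with $A=R_k$, starting at the time $t$ supplied by part 2. ■

**Definition 4** *The hitting depth and the convergence depth of a subspace $M$ are*

$$d_{\rm hit}(M):=\min\{h\ge0:\ M^\perp\text{ contains no nonzero member of }\mathcal L(h)\},$$

$$d_{\rm conv}(M):=\min\{h\ge0:\ G(h)\subseteq M\},$$

*where $\min\emptyset=\infty$.*

Lemma 4(3) shows that $d_{\rm hit}(M)\le d_{\rm conv}(M)$.

**Theorem 3 (Convergence to a Subspace)** *Assume (1)–(3), and let $d=d_{\rm conv}(M)$. If $S_d=\infty$, then $\pi_M(t)\to1$ for every initial state. If $S_d<\infty$, then $\pi_M(t)\not\to1$ whenever $\rho(0)$ is invertible.*

**Proof:** Suppose that $S_d=\infty$. Choose a run with $h_k=d$ and $\delta_k<\infty$, and fix $j\le k$ and $L>0$. For large $T$, let $s$ be the largest time with $S_{h_j}(s,T)\ge L$. Since $S_{h_j}=\infty$, we have $s\to\infty$ as $T\to\infty$. Moreover,

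$$S_{h_{j+1}}(s,T)\le(L+1)\epsilon(s)^{\delta_j}\to0 .$$

Lemma 6(3) gives $\limsup_T(1-\pi_{R_j}(T))\le C/L$. As $L$ is arbitrary, $\pi_{R_j}(T)\to1$. The projections $P_{R_j}$ commute, so $I-P_{G_k}\le\sum_{j\le k}(I-P_{R_j})$. Since $G_k\subseteq M$, the first assertion follows.

For the second assertion, let $\rho(0)$ be invertible, and let $k$ be the largest index in the standard run with $S_{h_k}=\infty$. We claim that

$$\liminf_{t\to\infty}\pi_A(t)>0\qquad\text{for every nonzero }A\in\mathcal L_k\text{ with }A\subseteq R_k. \tag{10}$$

Choose $a$ with $V_a=0$. Since $A\in\mathcal L_0$, it is invariant for $\Theta_a$. By (2), $\Phi_t-\gamma\Theta_a$ is a positive map for some $\gamma>0$. So, for each $s$, the state $\rho(s)$ dominates a positive multiple of a state supported in $A$.

If $\delta_k=\infty$, the latter state stays in $A$ forever. Otherwise $S_{h_{k+1}}<\infty$, and for large $s$ Lemma 6(1) shows that it keeps mass at least $1/2$ in $A$ at all later times. This proves (10).

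Now use the second family of Theorem 1 with $h=h_k$. By Theorem 2 and Lemma 3, the subspace $R_k\cap B_{k,0}$ belongs to $\mathcal L_k$. It lies in $N_{h_k}$, so by (10) it is zero. The projections on $R_k$ and $B_{k,0}$ commute, and therefore $R_k\perp B_{k,0}$.

Suppose that $\pi_M(t)\to1$, and let $y\in M^\perp$. Then $y\in N_{h_k}$. By Theorem 2(1), its component in $\{U_k=h_k\}$ lies in $B_{k,0}$. Hence $y$ is orthogonal to $R_k\cap\{U_k=h_k\}=G_k$. Thus $G_k\subseteq M$, so $d\le h_k$ and $S_d=\infty$. ■

The same argument determines the recurrence orders on $R_k$.

**Corollary 1** *Let $\rho(0)$ be invertible, and let $k$ be the largest index in the standard run with $S_{h_k}=\infty$. If $0\ne x\in R_k$ and $U_kx=vx$, then for every $c\ge0$,*

$$\sum_t\epsilon(t)^{c+v}\pi_x(t)=\infty\quad\Longleftrightarrow\quad S_{c+h_k}=\infty .$$

**Proof:** If $S_{c+h_k}<\infty$, apply Lemma 5 with $b=c$. Otherwise use the family (4). The subspace $R_k\cap B_{k,c}$ belongs to $\mathcal L_k$ and lies in $N_{c+h_k}$, so it is zero by (10). Hence $x\notin N_{c+v}$. ■

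We now consider hitting. At each time $t\ge0$, measure whether the system lies in $M$, and let $\tau$ be the first time at which it does. With $Q:=P_{M^\perp}$, this means that $\Pr(\tau>t)=q(t):=\operatorname{tr}\sigma(t)$, where

$$\sigma(0)=Q\rho(0)Q,\qquad\sigma(t+1)=Q\,\Phi_t(\sigma(t))\,Q .$$

The *absorbed chain* has the operators $K_aQ$, with weights $w_a(t)$ and exponents $V_a$, together with $P_M$, with weight one and exponent zero. Zero operators are omitted. This chain satisfies (1)–(3), and we mark its objects with primes. If it is started at time $s$ from $\sigma(s)/q(s)$, then $Q\rho'(t)Q=\sigma(t)/q(s)$ for $t\ge s$.

Although the measurements disturb the evolution, they do not change the closed subspaces that avoid $M$.

**Lemma 7** *Run the algorithm for both chains with common levels $h_k$. Then $\mathcal L_k$ and $\mathcal L_k'$ have the same members inside $M^\perp$. Moreover $R_k'=M\oplus A_k$, where $A_k:=R_k'\cap M^\perp$ belongs to $\mathcal L_k'$, and $A_k=0$ exactly when $h_k\ge d_{\rm hit}(M)$.*

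**Proof:** We prove the first assertion by induction, together with the statement that $U_{k+1}$ and $U'_{k+1}$, when defined, agree on each of these members. Both hold for $k=-1$.

Let $A\subseteq M^\perp$ belong to $\mathcal L_{k-1}$, or equivalently to $\mathcal L'_{k-1}$. On $A$ we have $U_k=U_k'$, $K_aQ=K_a$ and $P_M=0$. So $A\in\mathcal L_k$ if and only if $A\in\mathcal L_k'$. For such an $A$, Lemma 3 then gives $A\cap R_k=A\cap R_k'$, and hence $U_{k+1}=U_{k+1}'$ on $A$.

Every subspace of $M$ belongs to $\mathcal L_k'$. Thus $M\subseteq R_k'$, and $A_k\in\mathcal L'_k$ by Lemma 3. Finally, $A_k\ne0$ exactly when $M^\perp$ contains a minimal member of $\mathcal L_k'$. ■

**Theorem 4 (Hitting a Subspace)** *Assume (1)–(3), and let $d=d_{\rm hit}(M)$. Then $\tau<\infty$ almost surely for every initial state if and only if $S_d=\infty$. If $0<d<\infty$, then for all $T$,*

$$\gamma\,e^{-CS_d(0,T)}\le\max_{\rho(0)}\Pr(\tau>T)\le C\,e^{-\gamma S_d(0,T)}. \tag{11}$$

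*The upper bound also holds for $d=0$.*

**Proof:** If $d=\infty$, then at the last step $M^\perp$ contains a minimal member of $\mathcal L_k$. This subspace is invariant under all the $K_a$, and a chain started in it never hits $M$. It remains to prove the two bounds, which imply the criterion for finite $d$.

*Upper bound.* Choose common levels with $h_k=d$ and $\delta_k<\infty$. By Lemma 7, $G_k'\subseteq R_k'=M$. Since $q$ is nonincreasing, Lemma 6(2) for the absorbed chain gives

$$q(T)\le C\big[\epsilon(s)^\eta+S_d(s,T)^{-1}\big]q(s).$$

Choose $s_0$ with $C\epsilon(s_0)^\eta\le1/4$. Starting at $s_0$, mark off consecutive intervals $[s,T)$ with $4C\le S_d(s,T)\le4C+1$, for as long as this is possible. Across each of them $q$ is at least halved. This proves the upper bound.

*Lower bound.* Choose common levels with $h_{k+1}=d$. Then $A:=A_k$ is nonzero by Lemma 7. Put $r(t):=\operatorname{tr}P_A\sigma(t)$. Parts 1 and 3 of Lemma 6 for the absorbed chain give

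$$r(T)\ge r(s)-C\big[\epsilon(s)^\eta+S_d(s,T)\big]q(s), \tag{12}$$

$$q(T)-r(T)\le C\Big[\epsilon(s)^\eta+\frac{\epsilon(s)^\eta}{S_d(s,T)}+S_d(s,T)\Big]q(s). \tag{13}$$

In (13) we used $S_d(s,T)\le\epsilon(s)^\eta S_{h_k}(s,T)$. Choose $\theta>0$, and then $s_0$, so that

$$\epsilon(s_0)^d\le\theta,\qquad C\big[(1+\theta^{-1})\epsilon(s_0)^\eta+2\theta\big]\le\tfrac14 .$$

Divide $[s_0,\infty)$ into consecutive intervals $[s,T)$ with $\theta\le S_d(s,T)\le2\theta$, possibly followed by one infinite interval whose sum is at most $\theta$.

Suppose that $r(s)\ge q(s)/2$ at the start of an interval. By (12), $q\ge r\ge q(s)/4$ throughout the interval, including its right endpoint $T$ if it is finite. At that endpoint, (13) gives $q(T)-r(T)\le q(s)/4\le r(T)$. So the supposition holds again for the next interval. Consequently, if $\sigma(s_0)$ is a state supported in $A$, then

$$q(T)\ge4^{-1-S_d(s_0,T)/\theta}\qquad\text{for all }T\ge s_0 .$$

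Finally, let $\rho(0)$ be supported in $A$. As in the proof of (10), $\sigma(s_0)$ dominates a positive multiple of a state supported in $A$. The evolution of $\sigma$ preserves positivity, so the lower bound follows. ■

## 5 WEAK REVERSIBILITY AND QUANTUM SIMULATED ANNEALING

Let the cost be a Hermitian operator $W$, with eigenspaces $X_E$ and eigenprojections $\Pi_E$. From now on $M$ is the *ground space*, the eigenspace of the least eigenvalue.

**Definition 5** *The chain is resolved by $W$ if each $K_a$ equals $\Pi_{E'}K_a\Pi_E$ for some eigenvalues $E,E'$. We then say that $K_a$ starts at $E$ and has height $E+V_a$.*

For the annealing exponent $V_a=\max(0,E'-E)$, the height is $\max(E,E')$.

**Definition 6** *A subspace is $H$-stable if it is invariant under $W$ and under all the $K_a$ of height at most $H$. For an eigenvector $x$ of $W$, the space reachable from $x$ at height $H$, denoted $\Gamma_H(x)$, is the smallest $H$-stable subspace containing $x$.*

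Thus $\Gamma_H(x)$ is spanned by $x$ and its images under products of operators of height at most $H$.

**Assumption 1 (Weak Reversibility)** *The chain is resolved by $W$, and for every real $H$ the orthogonal complement of each $H$-stable subspace is $H$-stable.*

The second condition holds if each $K_a^*$ is a linear combination of products of operators whose heights do not exceed that of $K_a$. For a classical annealing chain, the weak reversibility of [1, 3] expresses $|i\rangle\langle j|$ as such a product, taken along a return path from $j$ to $i$. So Assumption 1 covers the classical case.

**Example 4** Take a proposal channel whose family of Kraus operators $L$ is closed under adjoints. Give each nonzero block $K=\Pi_{E'}L\Pi_E$ the weight $\epsilon(t)^{\max(0,E'-E)}$. When $E'>E$, add the rejection operator $(K^*K)^{1/2}$, with weight $1-\epsilon(t)^{E'-E}$ and exponent zero.

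Then (1) and (2) hold. The adjoint of each operator is an operator of the same height, so Assumption 1 holds too. This is an idealized Metropolis rule; the algorithm of [17] treats rejections differently. ■

**Example 5** In Example 2, suppose that $\mathcal U$ conserves the sum of $W$ and the bath energy, and measure $W$ before each interaction. The operators are then $\langle j'|\mathcal U|j\rangle\Pi_E$. They are resolved by $W$, and their height $E+e_j$ is the total energy.

A $W$-invariant subspace $A$ is $H$-stable exactly when $\mathcal U$ preserves the part of $A\otimes\mathbb C^r$ of total energy at most $H$. In that case unitarity shows that $\mathcal U$ also preserves the corresponding part of $A^\perp\otimes\mathbb C^r$. Hence Assumption 1 holds for every energy conserving $\mathcal U$. ■

The analogue of the set of local minima of cost $E$ and depth greater than $h$ is the subspace

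$$Z_E(h):=\big\{x\in X_E:\ \Gamma_{E+h}(x)\subseteq\{W\ge E\}\big\},$$

where $\Gamma_H(0):=0$. These subspaces describe the output of the algorithm.

**Theorem 5 (The Deep Local Minima)** *Under Assumption 1, $G(h)=\bigoplus_EZ_E(h)$ for every $h\ge0$. Moreover, for each $E$, some member of $\mathcal L(h)$ contains $Z_E(h)$ and is contained in $\{W\ge E\}$.*

**Proof:** Put $Y_k:=U_k+W$. We prove by induction on $k$ that

(a) $U_k$ commutes with $W$, and $Y_k$ commutes with every $K_aP\{U_k>V_a\}$;

(b) $\{Y_k\le H\}$ is $H$-stable for every $H$;

(c) every $H$-stable subspace of $\{Y_k\le H\}$ belongs to $\mathcal L_k$.

Statement (a) is trivial for $k=0$. For $k\ge1$, the subspaces $\{Y_{k-1}\le H\}$ and $R_{k-1}$ belong to $\mathcal L_{k-1}$. By Lemma 4(2), $P_{R_{k-1}}$ commutes with $Y_{k-1}$ and $U_{k-1}$, and hence with $W$. By Lemma 4(4), $Y_k=Y_{k-1}+\delta_{k-1}P_{R_{k-1}}$ commutes with $K_aP\{U_k>V_a\}$. This proves (a).

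For (b), let $K_a$ start at $E$, with $E+V_a\le H$, and let $x\in\{Y_k>H\}$. Then $\Pi_Ex$ lies in both $\{Y_k>H\}$ and $\{U_k>V_a\}$. By (a), $K_ax=K_a\Pi_Ex$ lies in $\{Y_k>H\}$. So this subspace is $H$-stable, and Assumption 1 gives (b).

For (c), let $A\subseteq\{Y_k\le H\}$ be $H$-stable, let $x\in A\cap\{U_k\ge V_a\}$, and let $K_a$ start at $E$. If $K_ax\ne0$, then $\Pi_Ex$ is a nonzero vector of $X_E\cap\{U_k\ge V_a\}\cap\{Y_k\le H\}$. Hence $E+V_a\le H$, and so $K_ax\in A$. This completes the induction. It also shows that every $P_{R_k}$ commutes with $W$.

Now choose a run with $h_k=h$. Fix $E$, and put

$$H:=E+h,\qquad\Omega:=R_k\cap\{Y_k=H\}.$$

By (b) and (c), both $\{Y_k\le H\}$ and $\{Y_k<H\}$ belong to $\mathcal L_k$. Lemma 3 then gives $\Omega\in\mathcal L_k$.

The subspace $\Omega$ is invariant under $W$. If $K_a$ starts at $E'$ and has height at most $H$, then $U_k=H-E'\ge V_a$ on $\Omega\cap X_{E'}$. Hence $\Omega$ is $H$-stable. Since $U_k\le hI$, we also have

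$$\Omega\subseteq\{W\ge E\},\qquad\Omega\cap X_E=G_k\cap X_E .$$

It follows that $G_k\cap X_E\subseteq Z_E(h)$.

If this inclusion were strict, there would be a nonzero $x\in Z_E(h)$ orthogonal to $\Omega$. Both $\Omega^\perp$ and $\{Y_k\le H\}$ are $H$-stable and contain $x$. Therefore

$$\Gamma_H(x)\subseteq\Omega^\perp\cap\{Y_k\le H\}\cap\{W\ge E\}.$$

By (c) and Lemma 4(3), $\Gamma_H(x)$ contains a nonzero $y\in G_k$. Since $U_k=h$ on $G_k$, the last two subspaces in the display force $y\in X_E$. Then $y\in\Omega\cap\Omega^\perp$, a contradiction.

Thus $G_k\cap X_E=Z_E(h)$. As $G_k$ is invariant under $W$, the first assertion follows, and $\Omega$ is the required member of $\mathcal L(h)$. ■

In the setting of Corollary 1, suppose that $\bar h:=\sup\{c:S_c=\infty\}$ is finite. An eigenvector $x\in\Omega$ of cost $E'$ then satisfies $\beta(x)+E'=\bar h+E$. So recurrence order plus cost is constant on $\Omega$, as in the Potential Theorem of [1].

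**Definition 7** *The depth $d^*$ is the least $d\ge0$ such that, for every $E$ and every nonzero $x\in X_E$, the space $\Gamma_{E+d}(x)$ is not orthogonal to $M$. If there is no such $d$, then $d^*=\infty$.*

**Theorem 6 (Exact Condition for Reaching the Ground Space)** *Assume (1)–(3) and Assumption 1.*

1. *If $\sum_t\epsilon(t)^{d^*}=\infty$, then for every initial state the ground space is hit with probability one, and*
$$\lim_{t\to\infty}\operatorname{tr}P_M\rho(t)=1 .$$

2. *If $\sum_t\epsilon(t)^{d^*}<\infty$, then for every invertible initial state,*
$$\Pr(\tau=\infty)>0\qquad\text{and}\qquad\operatorname{tr}P_M\rho(t)\not\to1 .$$

3. *If $0<d^*<\infty$, the bounds (11) hold with $d=d^*$.*

**Proof:** We first check that $h\ge d^*$ if and only if $Z_E(h)=0$ for every eigenvalue $E$ other than the least. The forward implication is immediate. Conversely, suppose that these subspaces vanish, and let $0\ne x\in X_E$ with $X_E\ne M$. Then $\Gamma_{E+h}(x)$ contains an eigenvector $x'$ of lower cost $E'$, and $\Gamma_{E'+h}(x')\subseteq\Gamma_{E+h}(x)$. After finitely many repetitions we reach $M$.

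Theorem 5 now gives $d_{\rm conv}(M)=d^*$. For $h<d^*$ it also supplies a nonzero member of $\mathcal L(h)$ inside $M^\perp$, so $d_{\rm hit}(M)=d^*$. Apply Theorems 3 and 4. For part 2, note that an invertible state dominates a positive multiple of any other state. ■

For a classical chain, a vector $x\in X_E$ reaches $M$ at a given height exactly when some basis state in its support does. So $d^*$ is the depth used in [1], taken nonnegative. Theorem 6 therefore contains [1, Theorem 6], with an ordinary limit in place of the upper limit of Cesàro averages, and it also contains Hajek's criterion [3].

Our last example shows that in general the depth depends on phases.

**Example 6** Let $X$ have an orthonormal basis $g,x_1,\dots,x_r,z$, with $r\ge2$ and costs $0,1,\dots,1,1+D$, where $D>0$. Let $u_1,\dots,u_r\in X_1$ be vectors all of whose coordinates have modulus $r^{-1/2}$, and put $\lambda=1/(2r+2)$. Use the moves

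$$|g\rangle\langle u_j|,\qquad|z\rangle\langle x_j|,\qquad|g\rangle\langle z|$$

and their adjoints, each with weight $\lambda\epsilon(t)^{\max(0,E'-E)}$. Add the operators $\Pi_1-|u_j\rangle\langle u_j|$ with weight $\lambda$. Finally, add $\Pi_0,\Pi_1,\Pi_{1+D}$ with the weights, all at least $1/2$, that make (1) hold. Assumption 1 is satisfied.

Each basis vector other than $g$ drops to $g$ in one step, with a positive probability that depends neither on $t$ nor on the phases of the $u_j$. The graph of the chain thus has classical depth zero, and indeed $d^*=0$ if the $u_j$ are linearly independent.

If the $u_j$ are dependent, take a nonzero $x\in X_1$ orthogonal to all of them. Every operator of height below $1+D$ fixes or annihilates $x$, while at height $1+D$ it reaches $g$ through $z$. Hence $d^*=D$, which can be arbitrarily large. ■

## 6 Conclusions

Order balance extends to quantum Markov chains with fixed Kraus operators whose weights are comparable to powers of the cooling parameter. Together with a finite algorithm on subspaces, it yields exact cooling conditions for hitting any target and for converging to it. Under weak reversibility, both conditions for the ground space reduce to the divergence of $\sum_t\epsilon(t)^{d^*}$, where $d^*$ is defined through products of Kraus operators.

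Several questions remain. Example 3 shows that the balance equations can fail when the Kraus operators themselves vary, and we have not treated general Lindblad generators in continuous time. The constants in (11) have not been estimated in terms of the dimension. Finally, Corollary 1 determines recurrence orders only on $R_k$. Elsewhere they can depend on the constants in the weights, as already happens for classical chains [1].
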